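# Learning Visibly One-Counter Automata with Nearly Quadratically Many States in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A visibly one-counter automaton (VCA) updates its counter as dictated by the input symbol and can inspect the counter up to a threshold. We present an algorithm that learns, from membership and equivalence queries, a VCA with at most $n^2(1+\ln n)$ states, where $n$ is the least number of states of any VCA for the target language. The running time is polynomial in the size of any VCA for the target, threshold included, and in the length of the counter-examples. The threshold of the result is polynomially bounded but may exceed that of the target. The exponent 2 is optimal unless P = NP: for no $\epsilon>0$ can $O(n^{2-\epsilon})$ states be achieved in polynomial time, even if a VCA for the language is given and the threshold of the result is unrestricted.

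## 1 Introduction

This paper asks how few states a polynomial-time learner for *visibly one-counter automata* can guarantee. In these automata [2], each input symbol has a fixed effect on the counter. The transitions may depend on the counter value up to some threshold, and a word is accepted only with counter value zero.

Neider and Löding [10], building on work of Fahmy and Roos [4], gave a learner that uses Angluin's membership and equivalence queries [1] together with partial equivalence queries. Its running time is polynomial in the length of the counter-examples and in the width $K$, the offset and the period $k$ of the behavior graph of the language. Their construction turns a description with these parameters into a VCA with $Kk$ states. However, $k$ can be superpolynomial in the size of a smallest VCA (see [9]).

Mathew, Penelle and Sreejith have since given two algorithms that avoid the dependence on $k$. The first learns a minimal automaton but relies on a SAT solver [8]. The second learns general deterministic one-counter automata in polynomial time from minimal counter-examples [9]. Its result is a general one-counter automaton, with a polynomial size bound that is not claimed to be optimal. On the negative side, Gauwin, Muscholl and Raskin [7] showed that minimizing visibly pushdown automata is NP-hard, even up to a constant factor. The hardness of exact minimization carries over to VCAs (see [8]).

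Assuming P ≠ NP, we determine the best possible exponent for the number of states. Let $n$ be the least number of states of a VCA for the target language, over all thresholds.

- A VCA with at most $n^2(1+\ln n)$ states and polynomial threshold can be learned in polynomial time from membership and equivalence queries with arbitrary counter-examples (Theorem 1). Time is measured against any VCA for the language, so it is also polynomial in the parameters of [10].
- Unless P = NP, no polynomial-time algorithm achieves $O(n^{2-\epsilon})$ states, even over a four-letter alphabet and with a VCA for the language as input (Theorem 2).

For high counter values, the states of our conjectures are *rays*: sequences of approximate Nerode classes whose counter values form an arithmetic progression. We obtain them by pumping a lexicographically least access word and then running a parallel breadth-first search. This idea is taken from [9], as is the fact that a correct period $d$ yields at most $nd$ rays. The parallel search goes back to [4, 10].

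Treating the up to $n$ access words separately gives only a cubic bound, and two further ideas are needed. First, we normalize all access words together, so that the distinct correct periods add up to at most $n$. Second, the learner does not know which periods are correct, and a wrong period may yield rays that no other word shares. We therefore choose periods for whole groups of words, by a greedy cover whose steps are minimum cut computations.

Section 2 contains definitions and two lemmas on VCAs. Section 3 presents the algorithm and its analysis, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Definitions and Notation

A *pushdown alphabet* $\Sigma$ is a finite set partitioned into calls, returns and internal actions. For $w\in\Sigma^*$, let $\mathsf{cv}(w)$ be the number of calls in $w$ minus the number of returns. Let $\Sigma^*_{\ge0}$ be the set of words without a prefix of negative value. The *level* of such a word $w$ is $\mathsf{cv}(w)$, and its *height* is the greatest level of a prefix.

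A *step* is a word of value 1 all of whose nonempty prefixes have positive value. A word of level $h+t$ factors as $x\gamma_1\cdots\gamma_t$, where $x$ has level $h$ and the $\gamma_i$ are steps. To see this, cut it after its longest prefix of each of the levels $h,\dots,h+t$.

**Visibly One-Counter Automata.** We use the model of [2, 10].

**Definition 1.** *An $m$-VCA, or VCA with threshold $m$, is a tuple $\mathcal A=(Q,\Sigma,q_0,\delta_0,\dots,\delta_m,F)$ with a finite state set $Q$, $q_0\in Q$, $F\subseteq Q$ and $\delta_i\colon Q\times\Sigma\to Q$. On a symbol $a$ it moves from the configuration $(q,h)$ to $(\delta_{\min(h,m)}(q,a),\,h+\mathsf{cv}(a))$, provided that $h+\mathsf{cv}(a)\ge 0$. It accepts the words that lead from $(q_0,0)$ to $F\times\{0\}$.*

VCAs are given by their transition tables. The threshold and the number of states can always be increased without changing the language. The product of two VCAs is a VCA with the larger of the two thresholds. If all symbols of $w$ are read at counter values at least $m$, then $w$ leads from state $q$ to $\delta_m(q,w)$, whatever these values are.

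We write $\mathsf{sc}(L)$ for the least number of states of a VCA for $L$, with no restriction on the threshold.

**Behavior Graphs.** Two words $u,u'\in\Sigma^*_{\ge0}$ are *$L$-equivalent* if they have the same level and $uw\in L\Leftrightarrow u'w\in L$ for all $w$. The *behavior graph* of $L$ [10] has the classes $[u]$ as vertices, with an $a$-edge from $[u]$ to $[ua]$ whenever $ua\in\Sigma^*_{\ge0}$. Words that reach the same configuration of a VCA for $L$ are equivalent. Hence every level has at most $\mathsf{sc}(L)$ classes.

The first lemma says that very large thresholds do not save states.

**Lemma 1.** *If $L$ is accepted by an $m$-VCA with $n$ states, then it is accepted by a VCA with $\mathsf{sc}(L)$ states and threshold $m+2n^4+1$.*

*Proof (of Lemma 1).* Consider a directed graph with $k$ vertices. We claim that for $h\ge2k^2$, the existence of a walk of length $h$ between two given vertices depends only on $h \bmod k!$. Such a walk visits a vertex $q$ on a cycle of some length $d\le k$. While the part before or after this visit has length at least $kd$, it contains a closed subwalk whose length is a positive multiple of $d$, and we delete that subwalk. What remains is a walk through $q$ whose length is below $2k^2$ and congruent to $h$ modulo $d$. Inserting copies of the cycle proves the claim.

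Let $P_h$ be the set of states $q$ such that the given VCA reaches $(q,h)$. Let $D_h$ be the set of pairs $(p,q)$ such that different sets of words are accepted from $(p,h)$ and $(q,h)$. For $h\ge m$, both sets are described by walks of length $h-m$:

- $P_h$ consists of the ends of such walks from $P_m$ in the graph with edges $q\to\delta_m(q,\gamma)$, where $\gamma$ is a step.
- $D_h$ consists of the starts of such walks to $D_m$ in the graph with edges $(p,q)\to(\delta_m(p,w),\delta_m(q,w))$, where $\mathsf{cv}(w)=-1$ and no proper prefix of $w$ has negative value.

Let $\mathcal A^*$ be a VCA for $L$ with $\mathsf{sc}(L)$ states. Put $b=m+2n^4$, and let $\Delta$ be a multiple of $(n^2)!$ that exceeds the threshold of $\mathcal A^*$. By the claim, $P_{h+\Delta}=P_h$ and $D_{h+\Delta}=D_h$ for all $h\ge b$. These sets determine the classes of a level, and $\delta_m$ determines the edges. So there is an isomorphism $\theta$ from the behavior graph on the levels $\ge b+\Delta$ to the behavior graph on the levels $\ge b$ that lowers levels by $\Delta$.

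We now label pairs $(q,h)$, where $q$ is a state of $\mathcal A^*$. If $h\ge b$ and a word $u$ leads $\mathcal A^*$ to $(q,h+\Delta)$, the label is $\theta([u])$. For $h<b$, we assign the classes of level $h$ to distinct pairs $(q,h)$. Every class occurs as a label.

For transitions between levels $\ge b$ we use the last transition function of $\mathcal A^*$, which maps labels along the edges of the behavior graph. All other transitions start on levels $\le b$. With threshold $b+1$ we can choose them individually so that they also follow these edges. Finally, we choose the initial and final states according to the labels on level 0. The resulting VCA accepts $L$. □

**Finding Short Words.** A *reduction* of a word is a shorter word obtained by deleting one or two factors. A word $u$ has $O(|u|^4)$ reductions, so a learner can try all of them. We state the usual pumping argument (cf. [10, Lemma 3]) in these terms.

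**Lemma 2.** *Consider an $m$-VCA with $n$ states and a word $u\in\Sigma^*_{\ge0}$, and let $b=\max(m,\mathsf{cv}(u))$. If no reduction of $u$ reaches the same configuration as $u$, then $u$ has height less than $b+n^2$ and length less than $n(b+n^2)$.*

*Proof (of Lemma 2).* Suppose that the height is at least $b+n^2$, and fix a position where it is attained. For each $h\in[b,b+n^2]$, take the last position of level $h$ up to this peak and the first position of level $h$ from the peak on. Two levels $h<h'$ give the same pair of states.

Delete the factor between the two ascending positions and the factor between the two descending positions. The middle part is now read at counter values at least $h\ge m$, so it has the same effect on the state as before. This reduction reaches the same configuration as $u$, a contradiction. The length bound follows because no configuration occurs twice in the run. □

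## 3 Learning Small Visibly One-Counter Automata

Our conjectures copy an approximation of the behavior graph below some level $M$. There the threshold reveals the counter value, so all levels can use the same few states. The task is to cover the levels from $M$ on with few states as well.

### 3.1 The Learning Framework

The learner knows the pushdown alphabet. A *membership query* asks whether a word belongs to the target language $L$. An *equivalence query* submits a VCA. The teacher either confirms that it accepts $L$ or returns an arbitrary word on which it errs. We write $l$ for the length of the longest counter-example.

We first describe a procedure $\mathrm{Learn}(n,m)$ with parameters $n\ge1$ and $m\ge0$. The parameters are *valid* if some $m$-VCA with $n$ states accepts $L$. In Sections 3.2 and 3.3 we assume that they are valid and fix such a VCA $\mathcal A$, which is used only in the analysis. We put

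$$N=\Big\lfloor n^2\sum_{i=1}^n\frac1i\Big\rfloor,\qquad M=m+4n^2,\qquad H=M+(nN)^2 .$$

Note that $n\le N\le n^2(1+\ln n)$.

### 3.2 Data Structure

We use a variant of the stratified observation table of [10].

**Definition 2.** *A table consists of finite sets $S_0,\dots,S_H\subseteq\Sigma^*$ of samples and a finite set $R\subseteq\Sigma^*_{\ge0}$ of representatives. For a word $u\in\Sigma^*_{\ge0}$ of level $h\le H$ and of any height, let*

$$\mathsf{row}(u)=\big(h,\{s\in S_h\mid us\in L\}\big).$$

*The representatives have levels at most $M$ and pairwise different rows.*

Rows are computed by membership queries. We write $R_h$ for the representatives of level $h$, and $\mathsf{rep}(u)$ for the representative with the same row as $u$, if there is one. Initially $R=\{\varepsilon\}$ and all $S_h$ are empty. There are two kinds of updates.

- *Extension.* Let $u$ be a word of level at most $M$ for which $\mathsf{rep}(u)$ does not exist. As long as possible, replace $u$ by a reduction in $\Sigma^*_{\ge0}$ with the same row. Add the result to $R$.
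- *Refinement.* Let $u,u'$ be words of level $h\le H$ with the same row, and let $s$ satisfy $us\in L\Leftrightarrow u's\notin L$. Add $s$ to $S_h$.

**Lemma 3.** *The words of each level have at most $n$ different rows. There are at most $n(M+1)$ extensions and at most $(n-1)(H+1)$ refinements. Every representative has length less than $n(M+n^2)$.*

*Proof (of Lemma 3).* The row of a word depends only on the configuration that it reaches in $\mathcal A$. This gives the first claim and, by Lemma 2, the last. An extension enlarges some $R_h$, and a refinement increases the number of different rows among all words of some level. □

### 3.3 The Learning Algorithm

The procedure works in rounds, as shown in Algorithm 1. Any update of the table in lines 3 to 7 ends the current round.

**Algorithm 1:** $\mathrm{Learn}(n,m)$

```
1  Initialize the table.
   repeat
2      Extend the table until rep(ua) exists for all u in R
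       and all symbols a with 0 <= cv(ua) <= M.
3      Normalize the words of R_M.
4      Compute their usable periods and families of rays.
5      Choose a period for each word of R_M.
6      Construct a conjecture and ask an equivalence query.
7      If a counter-example is returned, refine the table.
   until the teacher confirms the conjecture.
```

**Normalizing the Access Words.** Factor each $u\in R_M$ into a word $x_u$ of level $m$ followed by $4n^2$ steps. Let $\Gamma$ be the set of all steps in these factorizations. Fix a linear order on $\Gamma$, and compare sequences over $\Gamma$ of equal length lexicographically. A sequence is read as a word by concatenation.

Fix $u\in R_M$. We compute sets $T_i\subseteq\Gamma^i$ for $0\le i\le4n^2$, starting with $T_0=\{\varepsilon\}$. To obtain $T_{i+1}$, group the sequences $g\in T_i\Gamma$ by $\mathsf{row}(x_ug)$ and keep the least sequence of each group. Thus $|T_i|\le n$.

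Define $\mathsf{nf}(\varepsilon)=\varepsilon$. For $g\in\Gamma^i$ and $\gamma\in\Gamma$, let $\mathsf{nf}(g\gamma)$ be the element of $T_{i+1}$ in the group of $\mathsf{nf}(g)\gamma$. By induction, $\mathsf{nf}(g)\le g$.

Call a sequence $g=\gamma_1\cdots\gamma_{4n^2}$ a *mismatch* if $\mathsf{row}(x_ug)\ne\mathsf{row}(x_u\mathsf{nf}(g))$. A mismatch yields a refinement. Take a sample $s\in S_M$ on which the two rows differ, and query the words

$$x_u\,\mathsf{nf}(\gamma_1\cdots\gamma_i)\,\gamma_{i+1}\cdots\gamma_{4n^2}\,s\qquad(0\le i\le4n^2).$$

The first and last answers differ, so the answers for some $i-1$ and $i$ differ. The words $x_u\mathsf{nf}(\gamma_1\cdots\gamma_{i-1})\gamma_i$ and $x_u\mathsf{nf}(\gamma_1\cdots\gamma_i)$ have the same row, and $\gamma_{i+1}\cdots\gamma_{4n^2}s$ separates them.

For each $u=x_ug\in R_M$ we put $g_u=\mathsf{nf}(g)$, using the map $\mathsf{nf}$ that belongs to $u$. Then we perform two checks for each $u$.

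1. If $\mathsf{row}(x_ug_u)\ne\mathsf{row}(u)$, then $g$ is a mismatch, and we refine the table.
2. Consider every $g'$ obtained from $g_u$ by replacing a block of consecutive steps by a smaller block of the same length that occurs in some $g_{u'}$, $u'\in R_M$. Since $\mathsf{nf}(g')\le g'<g_u$, the sequences $\mathsf{nf}(g')$ and $g_u$ are different elements of $T_{4n^2}$ and so give different rows. Hence if $\mathsf{row}(x_ug')=\mathsf{row}(x_ug_u)$, then $g'$ is a mismatch, and we refine the table.

Suppose that no refinement occurs. The *path* of $u$ is the sequence of states of $\mathcal A$ after $x_u$ and after each step of $g_u$, with these steps as edge labels. Its positions are $0,\dots,4n^2$. The paths have the following property.

> (∗) If two segments of paths have the same length, the same first state and the same last state, then they have the same labels.

The segments may belong to the same path or to different paths. If their labels differed, then replacing the larger block by the smaller would preserve the configuration reached in $\mathcal A$, and check 2 would have found a mismatch.

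**Lemma 4.** *For each $u\in R_M$ there is a number $d_u\in[1,n]$ such that, between positions $n^2$ and $3n^2$, the path of $u$ runs around a simple cycle of $d_u$ steps. The distinct values among the $d_u$ sum to at most $n$.*

The pigeonhole argument at the start of the proof follows [9, Lemma 5]. Similar comparisons of loops in lexicographically least words are used by Fleischer and Shallit [6].

*Proof (of Lemma 4).* Let $p_0,\dots,p_{4n^2}$ be the states on the path of $u$. Two of the pairs $(p_i,p_{i+3n^2})$ with $0\le i\le n^2$ coincide, say those for $i<j$. By (∗), the segments $[i,i+3n^2]$ and $[j,j+3n^2]$ have the same labels, and hence the same states. So the segment $[i,j+3n^2]$, which contains $[n^2,3n^2]$, is an initial part of the infinite path $\pi$ that repeats $[i,j]$ forever. Every segment of $\pi$ of length at most $3n^2$ therefore occurs in the path of $u$.

Let $d_u$ be the least distance between two occurrences of a state in $\pi$. Then $d_u\le n$ and $d_u\le j-i$. Take two occurrences of a state $q$ at this distance. Let $y$ be the label between them, and let $yy'$ be the label of the $j-i$ steps after the first occurrence. Both $yy'$ and $y'y$ label segments of $\pi$ from $q$ to $q$. By (∗) they are equal, so $(yy')^\omega=y^\omega$. From the first occurrence on, $\pi$ thus runs around the cycle labeled $y$. Since $\pi$ is periodic, all of $\pi$ does so. The cycle is simple by the minimality of $d_u$.

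Now suppose that the cycles of $u$ and $u'$ share a state $q$. Both paths contain a segment of length $d_ud_{u'}\le n^2$ that starts in $q$ and follows the respective cycle. Both segments end in $q$, so they coincide by (∗). Comparing their first returns to $q$ gives $d_u=d_{u'}$. Cycles of different lengths are therefore disjoint, which proves the second claim. □

**Computing Rays.** The learner does not know $d_u$, so it tries every $d\in[1,n]$. Put $e=\lceil n^2/d\rceil$, so that $n^2\le ed\le 2n^2$. Let $x$ consist of $x_u$ and the first $n^2$ steps of $g_u$, and let $y$ consist of the next $d$ steps. We discard $d$ for $u$ unless the $ed$ steps after $x$ form $y^e$. If they do, write $x_ug_u=xy^ex'$. For $h\ge M-n^2$ with $h\equiv M\pmod d$, define

$$u_d[h]=x\,y^{\,e+(h-M)/d}\,x'.$$

The exponent is nonnegative, and $u_d[h]$ is a word of $\Sigma^*_{\ge0}$ of level $h$.

**Definition 3.** *Let $z\in\Sigma^*$ with $|z|\le n^2$. The ray $\rho(u,d,z)$ consists of the number $d$ and the function*

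$$h\mapsto\mathsf{row}\big(u_d[h-\mathsf{cv}(z)]\,z\big),$$

*whose domain is the set of $h\in[M,H]$ with $h\equiv M+\mathsf{cv}(z)\pmod d$.*

In these words, every symbol of $z$ is read at a counter value of at least $M-n^2\ge m$.

We explore rays by breadth-first search, starting with $Z=\{\varepsilon\}$. Whenever there are $z\in Z$ and $a\in\Sigma$ such that $\rho(u,d,za)$ differs from the rays of all words in $Z$, we add $za$ to $Z$. If $|Z|$ exceeds $nd$, we discard $d$ for $u$. Since $Z$ is prefix closed, every word $za$ that is examined has length at most $nd\le n^2$.

If the search finishes without discarding $d$, we call $d$ *usable* for $u$ and obtain the *family*

$$\mathcal F(u,d)=\{\rho(u,d,z)\mid z\in Z\}.$$

If $d$ is usable for all words of a set $X$, we put $\mathcal F(X,d)=\bigcup_{u\in X}\mathcal F(u,d)$.

**Lemma 5.** *The period $d_u$ is usable for $u$. If $d_u=d$ for all $u\in X$, then $|\mathcal F(X,d)|\le nd$.*

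*Proof (of Lemma 5).* Let $d=d_u$. By Lemma 4, the $ed$ steps after $x$ form $y^e$, and $y$ leads from the state reached after $x$ back to that state. Hence all words $u_d[h]$ lead $\mathcal A$ to one state $p_u$, and $u_d[h-\mathsf{cv}(z)]z$ leads to the configuration $(\delta_m(p_u,z),h)$.

For fixed $d$, the ray $\rho(u,d,z)$ is therefore determined by the pair $(\delta_m(p_u,z),\ \mathsf{cv}(z)\bmod d)$, in a way that does not depend on $u$. There are $nd$ such pairs, which proves both claims. □

**Choosing the Periods.** By Lemmas 4 and 5, the periods $d_u$ give at most $n^2$ rays in total. The learner can come within a logarithmic factor of this bound.

**Lemma 6.** *Given the families, one can compute in polynomial time a usable period $d(u)$ for each $u\in R_M$ such that $\mathcal R=\bigcup_{u\in R_M}\mathcal F(u,d(u))$ has at most $N$ elements.*

The proof uses the greedy algorithm for weighted set cover [3]. There are exponentially many sets to choose from, but the best one can be found by the standard reduction of ratio problems to minimum cuts [11].

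*Proof (of Lemma 6).* Let $U$ be the set of words that have no period yet. Choose $d$ and a nonempty $X\subseteq U$, with $d$ usable for all words of $X$, so that $|\mathcal F(X,d)|/|X|$ is minimal. Give these words the period $d$, and repeat until $U$ is empty.

The nonempty sets $X_d=\{u\in U\mid d_u=d\}$ partition $U$, and $\sum_d|\mathcal F(X_d,d)|\le n^2$ by Lemmas 4 and 5. So the minimal ratio is at most $n^2/|U|$. The chosen set thus contributes at most

$$n^2\frac{|X|}{|U|}\le n^2\Big(\frac1{|U|}+\frac1{|U|-1}+\dots+\frac1{|U|-|X|+1}\Big)$$

rays. Since $|R_M|\le n$, the total is at most $N$.

It remains to find the minimal ratio. It is a fraction with numerator at most $n^3$ and denominator at most $n$. Fix such a fraction $\lambda$ and a period $d$. Let $U_d$ be the set of words in $U$ for which $d$ is usable, and fix $u_0\in U_d$. Build a network with the following edges:

- from the source to each $u\in U_d$, with capacity $\lambda$, except that the edge to $u_0$ has infinite capacity;
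- from each $u\in U_d$ to each ray of $\mathcal F(u,d)$, with infinite capacity;
- from each ray to the sink, with capacity 1.

For $u_0\in X\subseteq U_d$, the cheapest cut with exactly the words of $X$ on the source side has capacity $\lambda(|U_d|-|X|)+|\mathcal F(X,d)|$. A minimum cut therefore minimizes $|\mathcal F(X,d)|-\lambda|X|$ over these $X$. We try all $\lambda$, $d$ and $u_0$, and take the least $\lambda$ for which some minimum is nonpositive, together with the corresponding $d$ and $X$. □

**Constructing the Conjecture.** For each $\rho\in\mathcal R$, fix a word $u\in R_M$ and a word $z$ from the set $Z$ computed for $(u,d(u))$ such that $\rho=\rho(u,d(u),z)$. For $a\in\Sigma$ and $h$ in the domain of $\rho$, put

$$\rho\cdot a=\rho(u,d(u),za),\qquad \mathsf{word}(\rho,h)=u_{d(u)}[h-\mathsf{cv}(z)]\,z .$$

Since the search finished, $\rho\cdot a\in\mathcal R$. If $h'=h+\mathsf{cv}(a)$ lies in $[M,H]$, then $h'$ is in the domain of $\rho\cdot a$, and

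$$\mathsf{row}(\mathsf{word}(\rho,h)\,a)=\mathsf{row}(\mathsf{word}(\rho\cdot a,h')),\tag{1}$$

because both sides are the value of $\rho\cdot a$ at $h'$.

On a level $h<M$, the state of the conjecture $\mathcal B$ stands for an element of $R_h$. On the levels from $M$ on, it stands for a ray. On a symbol $a$, the conjecture moves as follows.

1. From $u\in R_h$ with $h<M$ and $0\le\mathsf{cv}(ua)<M$, it moves to $\mathsf{rep}(ua)$.
2. From $u\in R_{M-1}$, on a call, it moves to $\rho(u',d(u'),\varepsilon)$, where $u'=\mathsf{rep}(ua)$.
3. On level $M$, from a ray $\rho$ whose domain contains $M$, on a return, it moves to $\mathsf{rep}(\mathsf{word}(\rho,M)a)$. If this representative does not exist, we extend the table and end the round.
4. From a ray $\rho$, if the old and new counter values are both at least $M$, it moves to $\rho\cdot a$.

The initial state is $\varepsilon$, and the final states are the words of $R_0\cap L$.

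To obtain a VCA, number each of the sets $R_0,\dots,R_{M-1},\mathcal R$ injectively by elements of $\{1,\dots,N\}$, and fill in unspecified transitions arbitrarily. Above level $M$ only rule 4 applies, and it does not depend on the level. So $\mathcal B$ is an $(M+1)$-VCA with $N$ states.

**Processing Counter-Examples.** A counter-example may be much higher than $H$. We first shorten it and then analyze it in the manner of Rivest and Schapire [12].

**Lemma 7.** *From any counter-example to $\mathcal B$, polynomially many membership queries yield a refinement whose new sample has length less than $nN(H+1)$.*

*Proof (of Lemma 7).* As long as some reduction of the counter-example is again a counter-example, pass to that reduction. Let $w=a_1\cdots a_k$ be the result. Like every counter-example, it lies in $\Sigma^*_{\ge0}$ and has level 0.

Whether a word is a counter-example depends only on the configuration that it reaches in the product of $\mathcal A$ and $\mathcal B$. This product is an $(M+1)$-VCA with $nN$ states. By Lemma 2, $w$ has height at most $H$ and length less than $nN(H+1)$.

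By induction, the configuration of $\mathcal B$ after $a_1\cdots a_i$ is either $(u,h)$ with $h<M$ and $u\in R_h$, or $(\rho,h)$ with $h$ in the domain of $\rho$. Let $w_i$ be $u$ or $\mathsf{word}(\rho,h)$, respectively. Then

$$\mathsf{row}(w_{i-1}a_i)=\mathsf{row}(w_i)\qquad(1\le i\le k).$$

For rules 1 and 3 this holds by definition, and for rule 4 it is (1). For rule 2 it holds because the value of $\rho(u',d(u'),\varepsilon)$ at $M$ is $\mathsf{row}(x_{u'}g_{u'})=\mathsf{row}(u')$.

Query the words $w_ia_{i+1}\cdots a_k$ for $0\le i\le k$. The first is $w$. The last is $w_k\in R_0$, which lies in $L$ exactly if $\mathcal B$ accepts $w$. These two answers differ, so the answers for some $i-1$ and $i$ differ. The sample $a_{i+1}\cdots a_k$ then separates $w_{i-1}a_i$ from $w_i$. □

### 3.4 Complexity of the Learning Algorithm

If its parameters are not valid, the procedure may observe that a bound from the preceding lemmas fails, or that some word has no usable period. We let it *give up* as soon as this happens.

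**Proposition 1.** *$\mathrm{Learn}(n,m)$ runs in time polynomial in $n$, $m$, $|\Sigma|$ and $l$, and asks at most $n(H+1)=O(nm+n^7(1+\ln n)^2)$ equivalence queries. Each conjecture has at most $n^2(1+\ln n)$ states and threshold $m+4n^2+1$. The procedure either returns a VCA for $L$ or gives up, and it does not give up if $(n,m)$ is valid.*

*Proof (of Proposition 1).* Suppose that the parameters are valid. Every round but the last ends with an update, and every rejected conjecture causes a refinement. So Lemma 3 bounds the numbers of rounds and of equivalence queries, and the procedure ends with a confirmed conjecture.

Representatives have polynomial length, and hence so do the steps in $\Gamma$ and the words in Definition 3. A new sample either comes from Lemma 7 or consists of at most $4n^2$ steps followed by an earlier sample. There are polynomially many refinements, so all samples have polynomial length.

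Each round computes polynomially many rows and minimum cuts. Shortening a word of length $k$ tests $O(k^5)$ reductions. The total time is therefore polynomial. For invalid parameters, giving up enforces the same bounds. □

We can now remove the parameters.

**Theorem 1.** *There is a deterministic learner with the following property. Let $L$ be accepted by some $m_0$-VCA with $n_0$ states, and let $n=\mathsf{sc}(L)$. Given only the pushdown alphabet and a teacher for membership and equivalence queries, the learner returns a VCA for $L$ with at most*

$$n^2(1+\ln n)$$

*states. It runs in time polynomial in $n_0$, $m_0$, $|\Sigma|$ and $l$. The number of equivalence queries, and the number of states and the threshold of every conjecture, are polynomial in $n_0$ and $m_0$ alone.*

The learner first finds some VCA for $L$. From it, the learner computes a threshold that suffices for a VCA with $\mathsf{sc}(L)$ states.

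*Proof (of Theorem 1).* Run $\mathrm{Learn}(k,k)$ for $k=1,2,\dots$ until a run succeeds. This happens for some $k\le\max(n_0,m_0)$. The result is an $m_1$-VCA for $L$ with $n_1$ states, where $m_1$ and $n_1$ are polynomial in $n_0$ and $m_0$.

Put $m=m_1+2n_1^4+1$. By Lemma 1, the pair $(n,m)$ is valid. Run $\mathrm{Learn}(k,m)$ for $k=1,2,\dots$ and return the result of the first successful run. This run has $k\le n\le n_0$, and all claims follow from Proposition 1. □

By Lemma 2, a shortest word that distinguishes two VCAs has polynomial height and length. Such a word can be found in polynomial time by breadth-first search in the configurations of the product. So the learner runs in time polynomial in $n_0$, $m_0$ and $|\Sigma|$ when counter-examples are shortest, and a given VCA can play the role of the teacher.

**Corollary 1.** *Given a VCA for $L$, one can compute in polynomial time an equivalent VCA, possibly with a larger threshold, that has at most $n^2(1+\ln n)$ states, where $n=\mathsf{sc}(L)$.*

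## 4 Optimality of the Exponent

We reduce from graph coloring. As in [7], parts of an automaton can be overlaid cheaply when they belong to vertices of one color, whereas overlaying adjacent vertices forces a product. To obtain a nearly quadratic gap, we let the counter value encode a tuple of vertices, and we give each tuple as many states as there are tuples.

The alphabet has one call $c$, one return $r$ and two internal actions $a,b$. We write $\langle j\rangle=a^jb$. Fix an integer $t\ge2$; constants in $O(\cdot)$ may depend on it.

Let $G=(V,E)$ be a graph with $V=\{0,\dots,v-1\}$, $v\ge2$, and chromatic number $\chi(G)$. Put $W=v^t$. For $h\in\mathbb N$, let $h_1,\dots,h_t\in V$ be the base-$v$ digits of $h\bmod W$. A *conflict* is a triple $(i,p,q)$ with $1\le i\le t$, $\{p,q\}\in E$ and $p<q$. We number the at most $tv^2$ conflicts consecutively, starting from 1.

**Definition 4.** *The language $L_G$ consists of the words $c^h\langle j\rangle w\,r^h$ with $h\ge0$ and $0\le j<W$ such that one of the following holds:*

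1. *$w=\langle0\rangle\langle j\rangle$;*
2. *$w=\langle\kappa\rangle\langle e\rangle\langle f\rangle\langle g\rangle$, where $\kappa$ is the number of a conflict $(i,p,q)$, $g<W$, and either $h_i=p$ and $g=e$, or $h_i=q$ and $g=f$.*

**Lemma 8.** *From a proper coloring of $G$ with $k\le v$ colors, one can construct in polynomial time a 0-VCA for $L_G$ with $O(W(k^t+v))$ states.*

*Proof (of Lemma 8).* The automaton moves to a rejecting sink whenever the input violates the format or a comparison fails. It first counts the calls modulo $W$. On the first internal action it forgets this count and keeps only the colors of $h_1,\dots,h_t$. It then reads $j$ and rejects if $j\ge W$. So far it uses $O(k^tW)$ states.

If the next block is $\langle0\rangle$, it compares the following block with $j$ and then reads returns in a final state. This takes $O(W)$ states.

Otherwise it forgets $j$ and reads the number of a conflict $(i,p,q)$. This takes $O(k^tv^2)=O(k^tW)$ states. At most one of $p$ and $q$ has the color of $h_i$. If neither has, the automaton rejects. If $p$ has, it forgets everything except $i$, $p$ and the fact that $p$ was the first endpoint. It stores $e$, rejecting if $e\ge W$, skips $\langle f\rangle$, and checks that $g=e$. Finally it counts the returns modulo $W$, and it is in a final state when the $i$-th digit of this count is $p$. The case of $q$ is symmetric. These parts take $O(vW)$ states.

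Acceptance requires counter value zero, so the number of returns equals $h$. Every accepted word is therefore in $L_G$. Conversely, if $h_i\in\{p,q\}$, then the automaton selects the endpoint $h_i$. So it accepts every word of $L_G$. □

**Lemma 9.** *Every VCA for $L_G$, with any threshold, has at least $W\big(\chi(G)/(1+\ln v)\big)^t$ states.*

*Proof (of Lemma 9).* Consider an $m$-VCA for $L_G$. Let $I$ be a set of $W$ consecutive integers, all at least $m$. Each tuple in $V^t$ is the digit tuple of exactly one $h\in I$. For $h\in I$ and $j<W$, let $s(h,j)$ be the state reached on $c^h\langle j\rangle$. For fixed $h$ these $W$ states are distinct, as the suffixes $\langle0\rangle\langle j\rangle r^h$ show.

Suppose first that $s(h,j)=s(h',j')$ for some $h,h'\in I$ and some $j,j'$, where $(i,h_i,h'_i)$ is a conflict for some $i$. Let $\kappa$ be its number. For $e,f<W$, put

$$s_{e,f}=\delta_m\big(s(h,j),\langle\kappa\rangle\langle e\rangle\langle f\rangle\big).$$

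From $(s_{e,f},h)$, the word $\langle g\rangle r^h$ is accepted exactly if $g=e$. From $(s_{e,f},h')$, the word $\langle g\rangle r^{h'}$ is accepted exactly if $g=f$. So the state $s_{e,f}$ determines both $e$ and $f$. There are thus at least $W^2$ states, which suffices because $\chi(G)\le v$.

Now suppose that this case does not occur. For $U\subseteq V$, let $\alpha(U)$ be the size of a largest independent subset of $U$. Choose a nonempty $U$ that maximizes $\beta=|U|/\alpha(U)$. Color $G$ by repeatedly removing a largest independent set, and charge each color in equal shares to its vertices. The $i$-th vertex from the end is charged at most $\beta/i$. Hence $\chi(G)\le\beta(1+\ln v)$.

There are $W|U|^t$ pairs $(h,j)$ with $h\in I$, $j<W$ and all digits of $h$ in $U$. Among those pairs that give one fixed state, the digits in each coordinate form an independent subset of $U$, and each $h$ occurs at most once. So each state accounts for at most $\alpha(U)^t$ pairs, and there are at least $W\beta^t$ states. □

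We use the following theorem of Zuckerman [13], which derandomizes a result of Feige and Kilian [5]. For every $\eta\in(0,1/2)$, it is NP-hard to distinguish graphs on $v$ vertices with $\chi(G)\le v^\eta$ from those with $\chi(G)\ge v^{1-\eta}$.

**Theorem 2.** *Let $\epsilon>0$, and assume P ≠ NP. Over the alphabet with one call, one return and two internal actions, the following hold.*

1. *No polynomial-time algorithm transforms every 0-VCA for a language $L$ into an equivalent VCA, of any threshold, with $O(\mathsf{sc}(L)^{2-\epsilon})$ states.*
2. *No deterministic learner achieves this bound if, against a teacher that returns shortest counter-examples, it runs in time polynomial in the number of states and the threshold of a VCA for the target. This remains true with the partial equivalence queries of [10], whose height bound is written in unary.*

The learner of Theorem 1 meets the time condition in part 2. The condition prevents a learner from gaining time by provoking very long counter-examples.

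*Proof (of Theorem 2).* We may assume $\epsilon<1$. Put $\eta=\epsilon/5$ and $t=\lceil1/\eta\rceil$, so that $v\le W^\eta$. Suppose that an algorithm as in part 1 exists. Given $G$, apply Lemma 8 to the coloring in which all vertices have different colors, and run the algorithm on the resulting 0-VCA.

If $\chi(G)\le v^\eta$, then $\mathsf{sc}(L_G)=O(W^{1+\eta})$ by Lemma 8. The number of states of the output is then

$$O\big(W^{(1+\eta)(2-5\eta)}\big)=O\big(W^{2-3\eta}\big).$$

If $\chi(G)\ge v^{1-\eta}$, then by Lemma 9 the output has at least $W^{2-\eta}/(1+\ln v)^t$ states.

For all sufficiently large $v$, comparing the number of states with $W^{2-2\eta}$ separates the two cases. The finitely many smaller graphs can be handled directly. Hence P = NP, a contradiction.

For part 2, note that a given VCA allows us to answer all three types of queries in polynomial time and with shortest counter-examples, by breadth-first search in the product up to the relevant height. A learner as in part 2 would therefore yield an algorithm as in part 1. □

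## 5 Conclusion

We have shown that a visibly one-counter language whose smallest VCA has $n$ states can be learned in polynomial time with at most $n^2(1+\ln n)$ states and a polynomial threshold. Unless P = NP, the exponent 2 cannot be lowered, either for learning or for approximate minimization.

Two questions remain open. The first is whether the logarithmic factor, which comes only from the greedy choice of periods, can be removed. The second concerns outputs that must keep the threshold of the target. The lower bound applies to them, but our upper bound does not: even with known parameters, the construction raises the threshold from $m$ to $m+4n^2+1$.
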